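\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[authoryear,round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\setlist[enumerate]{label=(\roman*),itemsep=1pt}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Sp}{S_{\mathrm{pois}}}

\begin{document}

\title{Comparative evaluation of intensity forecasts\\ beyond the Poisson likelihood}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Poisson log-likelihood is a strictly consistent scoring function for the intensity of a point process, even if the data are not Poisson. We extend this result from the Poisson model to general models with interaction, give a necessary and sufficient condition for strict consistency, and obtain the score in closed form for self-exciting models. The new scores can need far less data. For earthquake patterns from an ETAS model with productivity tail index $\gamma\in(1,2)$, the Poisson score and its established generalizations need at least of order $\eps^{-\gamma/(\gamma-1)}$ patterns to detect a relative forecast error $\eps$ reliably. Our score attains the optimal order $\eps^{-2}$, even when the ETAS parameters are estimated, and it remains strictly consistent if the ETAS model is wrong.
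\end{abstract}

\section{Introduction}

Earthquakes, infections and crimes are recorded as point patterns. Forecasts of such events often specify only the expected number of points in each region, that is, the intensity, and competing forecasts are ranked by their mean scores. The ranking is meaningful if the scoring function is consistent, so that the true intensity is best in expectation \citep{Gneiting2011}. To be useful, it must also be reliable at the available sample size.

\citet{Brehmer2024} construct a class of strictly consistent scoring functions for the intensity (their Proposition~2). They show that it contains the Poisson log-likelihood (Proposition~3), and that the latter is the limit of the grid-based score used in seismology (Proposition~4). Hence the Poisson likelihood gives valid comparisons for arbitrary data. \citet{Brehmer2025} develop the grid-based approach for general sums of Bregman functions. The scores of \citet{Heinrich2024} serve a different purpose, as they require a full predictive distribution.

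We show that validity does not require the likelihood to be Poisson, and that for clustered data other likelihoods can be much better. There are three main results.
\begin{itemize}
\item Any point process model whose density is bounded below on patterns with at most one point induces a consistent likelihood score for the intensity. We characterize when it is strictly consistent (Theorem~\ref{thm:general}).
\item For self-exciting models the score is explicit and strictly consistent (Theorem~\ref{thm:branching}), and it is a limit of grid-based scores (Proposition~\ref{prop:grid}). Propositions~3 and~4 of \citet{Brehmer2024} are the case of no excitation.
\item For heavy-tailed ETAS data, every score in the classes of \citet{Brehmer2024,Brehmer2025} prefers an inflated forecast to the truth with a probability that decays at best polynomially in the sample size. For our score the decay is exponential. With estimated parameters, the required sample size still has the optimal order in the forecast error (Theorem~\ref{thm:etas}).
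\end{itemize}

The starting point is classical. In finite dimensions, the likelihood of an exponential family is consistent for the mean under misspecification \citep{GMT1984}, and our scores are of Bregman type in the general sense of \citet{Ovcharov2018}. For point processes one has to show that a family member with the reported intensity exists, and to compute it. It is also known that the Poisson likelihood is inefficient for estimating the intensity of a clustered process. \citet{Guan2015} derive optimal first-order estimating equations, which rely on second moments and do not in general define a scoring function.

Section~\ref{sec:scoring} fixes notation and recalls the existing scores. The new ones are constructed in Section~\ref{sec:new} and applied to earthquake forecasting in Section~\ref{sec:quakes}. Section~\ref{sec:discussion} discusses limitations.

\section{Scoring functions for the intensity}\label{sec:scoring}

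Let $\nu\neq0$ be a finite measure on a Borel set $\cX\subseteq\real^d$. For a measure $\xi$ we write $\xi(f)=\int f\,\dd\xi$ and $|\xi|=\xi(\cX)$. A point pattern is a finite counting measure $\varphi$. A point process $\Phi$ has intensity $\lambda$ if its mean measure is $\Lambda=\lambda\nu$, so that $\E\Phi(f)=\Lambda(f)$ by Campbell's theorem \citep{DVJ2003}. Forecasts belong to
\[
\cL=\{\lambda:\cX\to(0,\infty)\ \text{measurable}\mid\nu(\lambda\log^+\lambda)<\infty\},
\]
where functions which agree $\nu$-a.e.\ are identified.

A scoring function $S$ is \emph{consistent} on $\cL'\subseteq\cL$ if
\[
\E S(w,\Phi)\ge\E S(\lambda,\Phi)
\]
for all $\lambda,w\in\cL'$ and \emph{every} point process $\Phi$ with intensity $\lambda$. The right-hand side must be finite, while the left-hand side may be $+\infty$. It is \emph{strictly consistent} if equality forces $w=\lambda$.

A Bregman function has the form $b(x,y)=-f(x)-f'(x)(y-x)$, where $f$ is convex with subgradient $f'$. The scores in Proposition~2 of \citet{Brehmer2024} are
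\begin{equation}\label{eq:old}
S(\lambda,\varphi)=\int S'(\Lambda/|\Lambda|,y)\,\varphi(\dd y)+b(|\Lambda|,|\varphi|),
\end{equation}
where $S'$ is a proper scoring rule on $\cX$ and their scaling constant is absorbed in $b$. The central example is
\begin{equation}\label{eq:pois}
\Sp(\lambda,\varphi)=-\varphi(\log\lambda)+\nu(\lambda).
\end{equation}
The conditions defining $\cL$ say that \eqref{eq:pois} is finite and that $\Lambda(|\log\lambda|)<\infty$. On a domain of infinite volume one of the forecasts can serve as $\nu$, which does not affect differences of \eqref{eq:pois}. For a partition $\cT=\{B_1,\dots,B_l\}$ of $\cX$, always taken to have cells of positive measure, \citet{Brehmer2025} use scores of the form
\begin{equation}\label{eq:cellsum}
S(\lambda,\varphi)=\sum_{j=1}^l b_j\big(\Lambda(B_j),\varphi(B_j)\big)
\end{equation}
with Bregman functions $b_j$.

Given i.i.d.\ patterns $\Phi_1,\dots,\Phi_N$ with intensity $\lambda$ and a competing forecast $w$, we measure reliability by the \emph{misranking probability}
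\[
e_N(S)=\P\Big(\sum_{i=1}^N S(w,\Phi_i)\le\sum_{i=1}^N S(\lambda,\Phi_i)\Big).
\]
The letters $c$ and $C$ denote positive constants which may change from line to line. We repeatedly use Young's inequality
\begin{equation}\label{eq:young}
\lambda g\le\delta e^{g}+\lambda\log(\lambda/\delta)-\lambda,\qquad \lambda,\delta>0,\ g\in\real.
\end{equation}
For $\lambda\in\cL$ it gives $\Lambda(h^+)\le\nu(e^h)+C$, with $C$ independent of the function $h$.

\section{Consistent scoring functions from point process likelihoods}\label{sec:new}

\subsection{General models}

Let $Q$ be a point process distribution with density $q$ with respect to the Poisson process with mean measure $\nu$. Let $q_n$ be the essential infimum of $q$ over patterns with $n$ points. We call $Q$ a \emph{working model} if $q_0>0$ and $q_1>0$. It is chosen by the evaluator and need not be related to the data.

For measurable $h:\cX\to\real$ put $A(h)=\log\E_Qe^{\Phi(h)}$, and let $\cH=\{h\mid A(h)<\infty\}$. By H\"older's inequality $A$ is convex. Restricting the expectation to patterns with $n$ points gives
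\begin{equation}\label{eq:lower}
e^{A(h)}\ge e^{-|\nu|}\,q_n\,\nu(e^h)^n/n!,\qquad n\ge0.
\end{equation}
In particular, $A$ is bounded below and $\nu(e^h)\le Ce^{A(h)}$. For $\lambda\in\cL$ and $h\in\cH$ we can thus define
\[
J_\lambda(h)=\Lambda(h)-A(h)\in[-\infty,\infty),\qquad I(\lambda)=\sup_{h\in\cH}J_\lambda(h).
\]
Let $\cL_Q$ consist of all $\lambda\in\cL$ such that $I(t\lambda)<\infty$ for some $t>1$. Some restriction of this kind is needed for models which cannot hold arbitrarily many points.

\begin{theorem}[likelihood scores]\label{thm:general}
Let $Q$ be a working model.
\begin{enumerate}
\item For each $\lambda\in\cL_Q$ the functional $J_\lambda$ has a unique maximizer $h_\lambda$. Define $Q_\lambda(\dd\varphi)=e^{\varphi(h_\lambda)-A(h_\lambda)}Q(\dd\varphi)$. Then
\[
S_Q(\lambda,\varphi)=-\log\frac{\dd Q_\lambda}{\dd Q}(\varphi)=A(h_\lambda)-\varphi(h_\lambda)
\]
is consistent on $\cL_Q$.
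\item $S_Q$ is strictly consistent on $\cL_Q$ if and only if $Q_\lambda$ has intensity $\lambda$ for every $\lambda\in\cL_Q$.
\item The condition in (ii) holds if $\E_Qe^{r|\Phi|}<\infty$ for all $r>0$.
\item If $q_n>0$ for infinitely many $n$, then $\cL_Q=\cL$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) As $J_\lambda(0)=0$, there are $h_n\in\cH$ with $0\le J_\lambda(h_n)\to I(\lambda)$. Choose $t>1$ with $I(t\lambda)<\infty$. From $J_\lambda(h_n)+(t-1)\Lambda(h_n)\le I(t\lambda)$ we get
\[
-C\le A(h_n)\le\Lambda(h_n)\le C.
\]
Hence $\nu(e^{h_n})$ is bounded, so is $\Lambda(h_n^+)$, and therefore so is $\Lambda(|h_n|)$. By the theorem of \citet{Komlos1967}, a bounded sequence in $L^1(\Lambda)$ has a subsequence whose arithmetic means $g_n$ converge a.e.\ to some $h\in L^1(\Lambda)$. Convexity of $A$ gives $A(g_n)\le C$ and $J_\lambda(g_n)\to I(\lambda)$.

Since $\lambda>0$, the convergence holds $\nu$-a.e., so $\Phi(g_n)\to\Phi(h)$ almost surely under $Q$. Fatou's lemma yields $A(h)\le\liminf A(g_n)$. Applied to the nonnegative difference of the two sides of \eqref{eq:young} with $g=g_n$, it also yields
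\[
\limsup_n\Lambda(g_n)\le\Lambda(h)+\delta\sup_n\nu(e^{g_n}).
\]
The supremum is finite, and $\delta\to0$ shows that $J_\lambda(h)\ge I(\lambda)$.

If $h'$ is another maximizer, then $2A((h+h')/2)=A(h)+A(h')$. This is equality in the Cauchy--Schwarz inequality, so $\Phi(h-h')$ is constant $Q$-a.s. The constant is zero because $q_0>0$, and then $h=h'$ a.e.\ because $q_1>0$.

Any process with intensity $\lambda$ satisfies $\E S_Q(w,\Phi)=-J_\lambda(h_w)$. Thus $S_Q$ is consistent, and it is strictly consistent if and only if $\lambda\mapsto h_\lambda$ is injective on $\cL_Q$.

(ii) If $Q_\lambda$ always has intensity $\lambda$, injectivity is clear. For the converse, fix $\lambda\in\cL_Q$, write $h=h_\lambda$, and let $\Lambda'$ be the mean measure of $Q_\lambda$. For a Borel set $B$ and $s>0$, the inequality $J_\lambda(h-s\mathbf 1_B)\le J_\lambda(h)$ reads
\[
\E_{Q_\lambda}\big(1-e^{-s\Phi(B)}\big)\le1-e^{-s\Lambda(B)}.
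\]
Dividing by $s$ and letting $s\downarrow0$ gives $\Lambda'(B)\le\Lambda(B)$. So $Q_\lambda$ has an intensity $\lambda'\le\lambda$. It is positive since $q_1>0$, and hence $\lambda'\in\cL$. For $g\in\cH\cap L^1(\Lambda')$, Jensen's inequality gives
\[
A(g)-A(h)=\log\E_{Q_\lambda}e^{\Phi(g-h)}\ge\Lambda'(g-h).
\]
Thus $h$ maximizes $J_{\lambda'}$ as well as $J_\lambda$, and hence also $J_{\lambda''}$ for $\lambda''=(\lambda+\lambda')/2$. Moreover $\lambda''\in\cL_Q$, since $I$ is convex, $I(\lambda')<\infty$, and
\[
\frac{2t}{t+1}\,\lambda''=\frac{t}{t+1}\,\lambda'+\frac1{t+1}\,t\lambda .
\]
So $h_{\lambda''}=h_\lambda$, and injectivity forces $\lambda'=\lambda$.

(iii) Keep this notation, and put $Z=\Phi(r-h)$ for a constant $r>0$. Under $Q_\lambda$ both $Z$ and $e^Z$ are integrable, the latter because $A(r)<\infty$. For $s\in(0,1]$, comparing $h$ with $h+s(r-h)\in\cH$ gives
\[
s\Lambda(r-h)\le\log\E_{Q_\lambda}e^{sZ}\le\E_{Q_\lambda}(e^{sZ}-1).
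\]
Since $Z\le(e^{sZ}-1)/s\le e^Z-1$, dominated convergence yields $\Lambda(r-h)\le\Lambda'(r-h)$. Therefore $r\,\nu(\lambda-\lambda')\le\Lambda(|h|)$ for all $r>0$, and $\lambda'=\lambda$.

(iv) Let $\lambda\in\cL$ and $f=\lambda/|\Lambda|$, and choose $n\ge2|\Lambda|$ with $q_n>0$. Jensen's inequality gives $\nu(fh)\le\log\nu(e^h)+\nu(f\log f)$. By \eqref{eq:lower} there is $C$ such that $n\nu(fh)\le A(h)+C$ and $0\le A(h)+C$ on $\cH$. A convex combination of these bounds is $2\Lambda(h)\le A(h)+C$, so $I(2\lambda)<\infty$.
\end{proof}

Maximizing $J_\lambda$ is the approach of \citet{CCL1984} to the inverse problem of statistical mechanics; see also \citet{DiMarino2022}. The results of this type that we know of assume stability, i.e.\ $q(\varphi)\le C^{|\varphi|+1}$, which already fails for the Thomas process below. The condition in (ii) corresponds to steepness of a finite-dimensional exponential family \citep{BN1978}.

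\begin{example}[Poisson process]
If $q=1$, then $A(h)=\nu(e^h-1)$ and $h_\lambda=\log\lambda$. Hence $S_Q=\Sp-|\nu|$, and Theorem~\ref{thm:general} reduces to Proposition~3 of \citet{Brehmer2024}.
\end{example}

\begin{example}[inhibition and clustering]
Let $\nu$ be Lebesgue measure on a bounded set. A Strauss process with interaction parameter in $(0,1]$ is stable and has $q_n>0$ for all $n$, so (iii) and (iv) apply. A Thomas process is a Cox process whose random intensity $Y$ is a sum of Gaussian kernels centred at the points of a stationary Poisson process. Its density at $\{y_1,\dots,y_n\}$ is $\E[e^{|\nu|-\nu(Y)}\prod_iY(y_i)]$. The random variable $\inf_\cX Y$ is positive and unbounded, so $q_n>0$ and $q_n^{1/n}\to\infty$. As a Poisson integral of a bounded integrable function, $\nu(Y)$ has all exponential moments, and hence so does $|\Phi|$. For both models $S_Q$ is strictly consistent on $\cL$.
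\end{example}

\begin{example}[failure of strict consistency]
Let $Q$ be mixed Poisson, with a log-normal rate $Y$ of mean one. Then $\cL_Q=\cL$, and $A(h)=\log\E e^{Y\nu(e^h-1)}\ge\nu(h)$. This is finite only if $\nu(e^h-1)\le0$, which implies $\nu(h)\le0$. For every constant $\lambda\ge1$ we get $J_\lambda(h)\le(\lambda-1)\nu(h)\le0$, so $h_\lambda=0$ and $S_Q$ is not strictly consistent. By (iii), any working model can be repaired by multiplying $q$ by $e^{-\delta|\varphi|^2}$ for some $\delta>0$ and renormalizing.
\end{example}

When $S_Q$ is strictly consistent, ranking $\lambda$ and $w$ by their mean scores is the likelihood ratio test between two processes $Q_\lambda$ and $Q_w$ with these intensities. By the Neyman--Pearson lemma, no decision rule has a smaller sum of error probabilities under $Q_\lambda$ and $Q_w$, at any sample size.

\subsection{Self-exciting models}

Self-exciting processes typically violate the moment condition in Theorem~\ref{thm:general}(iii), but they admit an explicit solution. A \emph{triggering kernel} is a measurable function $k:\cX^2\to[0,\infty)$ with $k(x,y)\le a(x)$ for some measurable $a:\cX\to[1,\infty)$. For a measure $\xi$ put $K\xi(y)=\int k(x,y)\,\xi(\dd x)$, and for a function $f$ put $Kf=K(f\nu)$. On $\cL_a=\{\lambda\in\cL\mid\Lambda(a)<\infty\}$ define
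\begin{equation}\label{eq:new}
S_k(\lambda,\varphi)=-\varphi(\log u_\lambda)+\nu\big(u_\lambda(1+K\varphi)\big),
\qquad u_\lambda=\frac{\lambda}{1+K\lambda}.
\end{equation}
For bounded $k$ we may take $a$ constant, so that $\cL_a=\cL$. For $k=0$ we recover $\Sp$.

The associated model is built in generations. Let $G_0$ be a Poisson process with intensity $u_\lambda$. Given $G_0,\dots,G_n$, let $G_{n+1}$ be a Poisson process with intensity $u_\lambda KG_n$. Denote the distribution of $\sum_nG_n$ by $P_\lambda$. We assume neither a time ordering nor subcriticality.

\begin{theorem}[self-exciting score]\label{thm:branching}
Let $k$ be a triggering kernel and $\lambda,w\in\cL_a$.
\begin{enumerate}
\item $P_\lambda$ is the distribution of a finite point process with intensity $\lambda$.
\item $S_k$ is strictly consistent on $\cL_a$. With $r=u_w/u_\lambda$, every point process with intensity $\lambda$ satisfies
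\[
\E S_k(w,\Phi)-\E S_k(\lambda,\Phi)=\Lambda(r-1-\log r).
\]
\item We have $\dd P_w/\dd P_\lambda=\exp\{S_k(\lambda,\cdot)-S_k(w,\cdot)\}$. If the data follow $P_\lambda$, then
\[
e_N(S_k)\le\exp\Big\{-\frac N2\,\nu\big((\sqrt{u_w}-\sqrt{u_\lambda})^2\big)\Big\}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Write $u=u_\lambda$ and $Tf=uKf$. Then $G_n$ has intensity $T^nu$. Iterating $\lambda=u+T\lambda$ gives $\lambda=\sum_{j<n}T^ju+T^n\lambda$. The series thus converges, and $T^nu\to0$ pointwise. Since $T\lambda\le\Lambda(a)u$, also $T^n\lambda\le\Lambda(a)T^{n-1}u\to0$. Hence
\begin{equation}\label{eq:series}
\lambda=\sum_{n\ge0}T^nu .
\end{equation}
As $|\Lambda|<\infty$, the total number of points is almost surely finite.

(ii) The functions $K\lambda$ and $Kw$ are bounded. Hence $\log u_\lambda\in L^1(\Lambda)$, and $\Lambda(\log^+u_w)<\infty$ by \eqref{eq:young}. Campbell's theorem gives
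\[
\E S_k(w,\Phi)=-\Lambda(\log u_w)+\nu\big(u_w(1+K\lambda)\big)=-\Lambda(\log u_w)+\Lambda(r).
\]
This proves the identity, whose right-hand side is nonnegative and vanishes only if $u_w=u_\lambda$ a.e. The series \eqref{eq:series} depends on $\lambda$ only through $u_\lambda$, so in this case $w=\lambda$ a.e.

(iii) Put $Y_0=1$ and $Y_j=KG_{j-1}$. By the formula for Poisson likelihood ratios, the law of $(G_0,\dots,G_n)$ for $w$ has density
\[
L_n=\prod_{j=0}^n\exp\big\{G_j(\log r)-\nu((u_w-u_\lambda)Y_j)\big\}
\]
with respect to its law for $\lambda$. On $\{G_n=0\}$ all later generations are empty, and $L_n$ equals $L=\exp\{S_k(\lambda,\Phi)-S_k(w,\Phi)\}$. By (i), these events increase to an event of probability one under both laws. So $L$ is the likelihood ratio of the entire sequence of generations. Being a function of $\Phi$, it equals $\dd P_w/\dd P_\lambda$. Finally, Markov's inequality gives $e_N(S_k)\le(\E\sqrt L)^N$, and $\E(L\mid G_0)=L_0$ gives
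\[
\E\sqrt L\le\E\sqrt{L_0}=\exp\big\{-\tfrac12\nu\big((\sqrt{u_w}-\sqrt{u_\lambda})^2\big)\big\}.\qedhere
\]
\end{proof}

If $\cX$ is a single point of unit mass, $(P_\lambda)$ is the generalized Poisson or Abel family with variance $\lambda(1+k\lambda)^2$ \citep{LetacMora1990}. That exponential tilting preserves the class of Hawkes processes is known from rare event simulation \citep{Karim2022}. We have not seen \eqref{eq:new} used to evaluate intensity forecasts.

\subsection{Misspecified triggering kernels}

A wrong kernel does not affect consistency, but it does affect the misranking probability. To quantify this we need the following bounds.

\begin{lemma}\label{lem:tail}
Let $\Phi,\Phi_1,\Phi_2,\dots$ be i.i.d.\ with law $P_\lambda$. For $v\in L^1(\Lambda)$ put $M(v)=\Phi(v)-\nu(vu_\lambda(1+K\Phi))$.
\begin{enumerate}
\item We have $\E M(v)=0$ and $\E|M(v)|\le2\Lambda(|v|)$. If $v$ is bounded, then $\E M(v)^2=\Lambda(v^2)$.
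\item Suppose that $\Lambda(\{a>s\})\le C_0s^{-p}$ for all $s>0$, where $1<p<2$. Then there is $C_1\ge1$ such that, for all $|g|\le a$, $N\ge1$ and $s>0$,
\[
\P\Big(\Big|\sum_{i=1}^N\big(\Phi_i(g)-\Lambda(g)\big)\Big|\ge s\Big)\le C_1Ns^{-p}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We use the notation of the previous proof. The first two claims in (i) follow from Campbell's theorem. Moreover, $M(v)=\sum_n\{G_n(v)-\nu(vuY_n)\}$ is a sum of martingale differences with variances $\nu(v^2T^nu)$. By \eqref{eq:series} these add up to $\Lambda(v^2)$.

For (ii), let $T^*f(x)=\nu(k(x,\cdot)uf)$ be the adjoint of $T$. For $n\ge1$,
\[
(T^*)^na\le a\,\nu\big(u\,(T^*)^{n-1}a\big)=a\,\nu(a\,T^{n-1}u).
\]
By \eqref{eq:series}, the series $v=\sum_{n\ge0}(T^*)^ng$ converges, with $|v|\le(1+\Lambda(a))a$ and $v-T^*v=g$. Thus $M(v)=\Phi(g)-\nu(vu)$, and since the mean is zero, $M(v)=\Phi(g)-\Lambda(g)$. Split $v=v_1+v_2$ with $v_1=v\mathbf 1(|v|\le s)$. Integrating the tail bound for $a$ gives $\Lambda(v_1^2)\le Cs^{2-p}$ and $\Lambda(|v_2|)\le Cs^{1-p}$. By (i) and the inequalities of Chebyshev and Markov, the probability in question is at most
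\[
4N\Lambda(v_1^2)/s^2+4N\Lambda(|v_2|)/s\le C_1Ns^{-p}.\qedhere
\]
\end{proof}

\begin{prop}\label{prop:robust}
In the setting of Lemma~\ref{lem:tail}(ii), let $k'$ be a triggering kernel with $k'(x,y)\le a(x)$ and $|k'(x,y)-k(x,y)|\le\eta\,a(x)$. Let $w=(1+\eps)\lambda$ with $\eps\in[-1/2,1]\setminus\{0\}$. Then
\[
e_N(S_{k'})\le\frac{C}{N\eps^2}+CN^{1-p}\Big(\frac{\eta}{|\eps|}\Big)^p,
\]
where $C$ does not depend on $k'$, $\eta$, $\eps$ or $N$.
\end{prop}

\begin{proof}
Let $K'$ be the operator of $k'$, and put $u=u_\lambda$ and $u'=\lambda/(1+K'\lambda)$. Direct calculation shows that
\begin{equation}\label{eq:v}
\frac{w}{1+K'w}=(1+v)u',\qquad v=\frac{\eps}{1+K'w},\qquad\frac{|\eps|}{1+2\Lambda(a)}\le|v|\le|\eps|.
\end{equation}
Consequently,
\[
S_{k'}(w,\Phi)-S_{k'}(\lambda,\Phi)=\Phi\big(v-\log(1+v)\big)-M(v)+R,
\]
where $R=\nu\big(v\{u'(1+K'\Phi)-u(1+K\Phi)\}\big)$. We sum each of the three terms over the $N$ patterns.

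Since $v-\log(1+v)\ge v^2/4$, the first term is at least $c\eps^2|G_0|$, and $|G_0|$ is Poisson with mean $\nu(u)>0$. So there is $c_0>0$ such that the first sum exceeds $2c_0N\eps^2$, except with probability at most $C/N$.

The second sum is centred with variance at most $N\eps^2|\Lambda|$. Its modulus is below $c_0N\eps^2$, except with probability at most $C/(N\eps^2)$.

Finally, $R$ is affine in $\Phi$ and has mean $\nu(v(\lambda-\lambda))=0$. Hence $R=\Phi(g)-\Lambda(g)$ with $g(x)=\nu\big(v\{u'k'(x,\cdot)-uk(x,\cdot)\}\big)$. From $|u'-u|\le\eta\Lambda(a)\lambda$ we obtain $|g|\le C|\eps|\eta\,a$. By Lemma~\ref{lem:tail}(ii), the third sum has modulus below $c_0N\eps^2$, except with probability at most $CN\{\eta/(N|\eps|)\}^p$. Outside the three exceptional events the total score difference is positive.
\end{proof}

\section{Application: Earthquake forecasting}\label{sec:quakes}

\subsection{The ETAS model}

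Let $D\subset\real^2$ be nonempty, open and bounded. A point $x=(t,z,m)$ of $\cX=[0,1]\times D\times[0,\infty)$ consists of a time, an epicentre and a magnitude above the catalogue threshold. The reference measure $\nu(\dd x)=\beta e^{-\beta m}\,\dd t\,\dd z\,\dd m$ incorporates the Gutenberg--Richter law. For $\theta=(\mu,\alpha,\theta_1,\dots,\theta_5)\in(0,\infty)^7$ with $\alpha<\beta$, put
\[
k_\theta(x,x')=\theta_1e^{\alpha m}\,(t'-t+\theta_2)^{-\theta_3}\,\big(|z'-z|^2+\theta_4\big)^{-\theta_5}\,\mathbf 1(t<t').
\]
The epidemic-type aftershock sequence (ETAS) process of \citet{Ogata1998} has conditional intensity $\ell_\theta=\mu(1+K_\theta\Phi)$ with respect to $\nu$. By the cluster representation of \citet{HawkesOakes1974}, it is the branching process above with the constant $\mu$ in place of $u_\lambda$. Its $n$-th generation has intensity at most $\mu(Ct)^n/n!$, by induction. So its intensity $\lambda$ is bounded and solves $\lambda=\mu(1+K_\theta\lambda)$. Hence $\lambda\in\cL_a$ for $a=Ce^{\alpha m}$, $u_\lambda=\mu$, and the ETAS law is $P_\lambda$.

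The productivity $e^{\alpha m}$ has a Pareto tail with index $\gamma=\beta/\alpha$. We consider $1<\gamma<2$. For example, the estimates of \citet{Helmstetter2003} for southern California correspond to $\gamma\approx1.25$. It is known that heavy-tailed productivity leads to heavy-tailed clusters; see \citet{Blanchet2025}.

\subsection{Comparison of scoring functions}

\begin{theorem}[misranking probabilities]\label{thm:etas}
Let $\Phi_1,\dots,\Phi_N$ be independent ETAS patterns with parameter $\theta$, intensity $\lambda$ and $1<\gamma<2$. Let $w=(1+\eps)\lambda$ with $\eps\in[-1/2,1]\setminus\{0\}$, and fix a partition $\cT$. The following bounds hold with constants that do not depend on $N$, $\eps$ or $S$.
\begin{enumerate}
\item If $\eps>0$, every scoring function $S$ of the form \eqref{eq:old} or \eqref{eq:cellsum} satisfies
\[
e_N(S)\ge c\min\{1,N^{1-\gamma}\eps^{-\gamma}\}.
\]
This order is attained, as $e_N(\Sp)\le CN^{1-\gamma}\eps^{-\gamma}$.
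\item We have $e_N(S_{k_\theta})\le\exp(-cN\eps^2)$.
\item Suppose that $\theta$ is only known to lie in a compact box $\Theta\subset(0,\infty)^7$ with nonempty interior, on which $\alpha<\beta$. There is an estimator $\hat\theta$, based on $N$ further independent patterns, such that
\[
e_N(S_{k_{\hat\theta}})\le C(N\eps^2)^{-1/2},
\]
where the probability refers to all $2N$ patterns.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) For a Bregman function, $b(x',y)-b(x,y)$ is affine in $y$ and nonpositive at $y=x'$. It is therefore at most $(f'(x')-f'(x))(x'-y)$. In \eqref{eq:old} the terms involving $S'$ are the same for $\lambda$ and $w$. So for both classes
\[
S(w,\varphi)-S(\lambda,\varphi)\le(1+\eps)\Lambda(g)-\varphi(g)
\]
for some $g\ge0$ which is constant on cells. If $g=0$, then $e_N(S)=1$. Otherwise rescale $S$ so that $\max g=1$, and let $B$ be a cell on which $g=1$. With $Z_i=\Phi_i(g)-\Lambda(g)$,
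\begin{equation}\label{eq:reduce}
e_N(S)\ge\P(Z_1+\dots+Z_N\ge N\eps|\Lambda|).
\end{equation}

We first bound the tail of $Z_1$ from below. Choose $\tau>0$ such that every cell meets $\{t>\tau\}$ in a set of positive measure. For $x$ with $t\le\tau$ we have $\mu\int_Bk_\theta(x,y)\,\nu(\dd y)\ge c_1e^{\alpha m}$, with $c_1>0$ independent of the cell. For $s\ge1$, the set of $x$ with $t\le\tau$ and $c_1e^{\alpha m}\ge(2|\Lambda|+8)s$ has measure at least $cs^{-\gamma}$. So $G_0$ has a point in it with probability at least $cs^{-\gamma}$. Given such a $G_0$, the count $G_1(B)$ is Poisson with mean at least $(2|\Lambda|+8)s$. By Chebyshev's inequality it reaches half its mean with probability at least $1/2$. Hence
\begin{equation}\label{eq:jump}
\pi(s):=\P(Z_1\ge2s)\ge cs^{-\gamma},\qquad s\ge1.
\end{equation}

We now use the standard single big jump argument. Lemma~\ref{lem:tail}(ii) applies with $p=\gamma$. Put $s=\max\{N\eps|\Lambda|,(2C_1N)^{1/\gamma}\}$ and
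\[
E_i=\Big\{Z_i\ge2s,\ \sum_{j\ne i}Z_j\ge-s\Big\}.
\]
The lemma gives $\P(E_i)\ge\pi(s)/2$ and $N\pi(s)\le1/2$. Also $\P(E_i\cap E_j)\le\pi(s)^2$ for $i\ne j$. Each $E_i$ implies the event in \eqref{eq:reduce}, so Bonferroni's inequality and \eqref{eq:jump} yield
\[
e_N(S)\ge\tfrac12N\pi(s)-\tfrac12N^2\pi(s)^2\ge\tfrac14N\pi(s)\ge c\min\{1,N^{1-\gamma}\eps^{-\gamma}\}.
\]

For $\Sp$ the score difference is $\eps|\Lambda|-|\varphi|\log(1+\eps)$. As $\eps/\log(1+\eps)\ge1+\eps/4$, a misranking requires $\sum_i(|\Phi_i|-|\Lambda|)\ge N\eps|\Lambda|/4$. Lemma~\ref{lem:tail}(ii) gives the upper bound.

(ii) By \eqref{eq:v} with $k'=k_\theta$, we have $|\sqrt{u_w}-\sqrt{u_\lambda}|=\sqrt\mu\,|\sqrt{1+v}-1|\ge c|\eps|$. Now apply Theorem~\ref{thm:branching}(iii).

(iii) We use a stopped version of the least squares contrast of \citet{RBS2010}. Let $H(t')=1$ if, strictly before time $t'$, the pattern has either no point, or exactly one point and that point has $m\le1$. Otherwise let $H(t')=0$. For $\vartheta\in\Theta$ put
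\[
\Gamma_\vartheta=\nu(H\ell_\vartheta^2)-2\Phi(H\ell_\vartheta).
\]
This does not involve $\beta$, because $\ell_\vartheta(x')$ does not depend on $m'$. Let $\bar\Gamma_\vartheta$ be its mean over the $N$ further patterns, and let $\hat\theta$ be a measurable minimizer of $\bar\Gamma$ on $\Theta$. Since $H\ell_\vartheta$ is bounded and predictable,
\[
\Delta(\vartheta):=\E\Gamma_\vartheta-\E\Gamma_\theta=\E\,\nu\big(H(\ell_\vartheta-\ell_\theta)^2\big).
\]

We claim that $\Delta(\vartheta)\ge c|\vartheta-\theta|^2$. Let $\mu_\vartheta$ be the first component of $\vartheta$, and let $\|\cdot\|$ be the norm of $L^2(\nu\otimes\nu)$ on $\{t<t',\,m\le1\}$. On this set the kernels $k_\vartheta$ are uniformly bounded above and away from zero. The history before $t'$ is empty with probability at least $e^{-\mu|D|}$. For $t<t'$ and $m\le1$, it consists of the single point $x$ with $\nu$-density at least $\mu\exp\{-\mu|D|-\mu\,\nu(k_\theta(x,\cdot))\}\ge c$. Therefore
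\begin{align*}
\Delta(\vartheta)&\ge c\big\{(\mu_\vartheta-\mu)^2+\|\mu_\vartheta(1+k_\vartheta)-\mu(1+k_\theta)\|^2\big\}\\
&\ge c\big\{(\mu_\vartheta-\mu)^2+\|\log k_\vartheta-\log k_\theta\|^2\big\}.
\end{align*}
Regard $\log k_\vartheta$ as a function of $m$, $\sigma=t'-t$ and $\rho=|z'-z|^2$. Its derivatives in these three variables determine all kernel parameters except $\vartheta_1$, which is then determined by its value. Its partial derivatives in the six kernel parameters are nonzero multiples of the linearly independent functions
\[
m,\quad1,\quad(\sigma+\vartheta_2)^{-1},\quad\log(\sigma+\vartheta_2),\quad(\rho+\vartheta_4)^{-1},\quad\log(\rho+\vartheta_4).
\]
So the smooth map $\vartheta\mapsto(\mu_\vartheta,\log k_\vartheta)$ is injective and has injective derivative. The claim follows near $\theta$ by Taylor expansion, and elsewhere by compactness.

Almost surely at most two points contribute to $\Phi(H\ell_\vartheta)$. Hence $\Gamma_\vartheta$ and its derivatives in $\vartheta$ up to order five are bounded on $\Theta$ by a deterministic constant. So $F(\vartheta)=\bar\Gamma_\vartheta-\E\Gamma_\vartheta$ and its derivatives up to this order have second moments at most $C/N$. The Sobolev embedding $W^{5,2}(\Theta)\subset C^1(\Theta)$ in dimension seven gives $\E\sup_\Theta|\nabla F|^2\le C/N$. By the definition of $\hat\theta$,
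\[
c|\hat\theta-\theta|^2\le\Delta(\hat\theta)\le F(\theta)-F(\hat\theta)\le|\hat\theta-\theta|\sup_\Theta|\nabla F|.
\]
Thus $\E|\hat\theta-\theta|^2\le C/N$.

Finally, choose $\alpha'<\beta$ larger than all values of $\alpha$ in $\Theta$. Put $p=\beta/\alpha'\in(1,2)$ and $a=Ce^{\alpha'm}$. For $C$ large enough, $k_\vartheta\le a$ and $|k_\vartheta-k_\theta|\le|\vartheta-\theta|\,a$ for all $\vartheta\in\Theta$. As $\lambda$ is bounded, the tail condition of Lemma~\ref{lem:tail}(ii) holds. Apply Proposition~\ref{prop:robust} conditionally on $\hat\theta$, with $\eta=|\hat\theta-\theta|$, and take expectations to get
\[
e_N(S_{k_{\hat\theta}})\le C(N\eps^2)^{-1}+CN^{1-p}(N\eps^2)^{-p/2}.
\]
This proves (iii) if $N\eps^2\ge1$. Otherwise the bound is trivial.
\end{proof}

For a small prescribed misranking probability, the scores \eqref{eq:old} and \eqref{eq:cellsum} thus need at least of order $\eps^{-\gamma/(\gamma-1)}$ patterns, which is $\eps^{-5}$ for $\gamma=1.25$. The bound is uniform in $S$, so tuning $S'$ or the Bregman functions does not help, even if $\theta$ is known. The score \eqref{eq:new} needs only of order $\eps^{-2}$ patterns, because the term $K\varphi$ offsets the aftershocks which an observed large event is expected to produce.

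The order $\eps^{-2}$ cannot be improved. Indeed, $w$ is the intensity of the ETAS process in which $\mu$ is multiplied and $\theta_1$ is divided by $1+\eps$. The two processes arise from their background events by the same branching mechanism. Their Kullback--Leibler divergence is therefore at most that of the backgrounds, $\mu|D|(\eps-\log(1+\eps))\le\mu|D|\eps^2$. By the Bretagnolle--Huber inequality \citep[Lemma~2.6]{Tsybakov2009}, the two error probabilities of any rule that decides between them sum to at least $\frac12\exp(-\mu|D|N\eps^2)$.

\subsection{Forecasts on a grid}

Earthquake forecasts are usually reported as expected counts $\Lambda_1,\dots,\Lambda_l>0$ for the cells of a partition $\cT$. Return to a general triggering kernel with $\nu(a)<\infty$, and let $k_{ij}$ be the $\nu\otimes\nu$-average of $k$ over $B_i\times B_j$. Define
\[
S_k^{\cT}=\sum_{j=1}^l\Big\{-\varphi(B_j)\log U_j+U_j\Big(1+\sum_{i=1}^lk_{ij}\varphi(B_i)\Big)\Big\},
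\qquad U_j=\frac{\Lambda_j}{1+\sum_ik_{ij}\Lambda_i}.
\]
This needs only two matrix--vector products, and for $k=0$ it is the usual Poisson cell score. The next result extends Proposition~4 of \citet{Brehmer2024}, using the same approximation idea.

\begin{prop}\label{prop:grid}
The function $S_k^\cT$ is strictly consistent for the vector of cell expectations. Let $(\cT_n)$ be nested partitions which generate the Borel $\sigma$-algebra, let $\lambda\in\cL_a$, and assume that $a$ or $\lambda$ is bounded. Then
\[
S_k^{\cT_n}\big((\Lambda(B))_{B\in\cT_n},\varphi\big)+\sum_{B\in\cT_n}\varphi(B)\log\nu(B)\longrightarrow S_k(\lambda,\varphi)
\]
almost surely under every point process whose mean measure is absolutely continuous with respect to $\nu$.
\end{prop}

\begin{proof}
The first claim is Theorem~\ref{thm:branching}(ii) for $\{1,\dots,l\}$ with counting measure. For the second, let $E_n$ denote $\nu$-averaging over the cells of $\cT_n$, and put
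\[
\lambda_n=E_n\lambda,\qquad u_n=\frac{\lambda_n}{1+E_nK\lambda_n},\qquad\kappa_n(x)=\nu(k(x,\cdot)u_n).
\]
The left-hand side equals $-\varphi(\log u_n)+\nu(u_n)+\varphi(E_n\kappa_n)$. By martingale convergence, $E_nf\to f$ a.e.\ and in $L^1(\nu)$ for every integrable $f$. In particular, $\sup|K\lambda_n-K\lambda|\le\nu(a|\lambda_n-\lambda|)\to0$ under either boundedness assumption. Hence $u_n\to u_\lambda$ a.e., and also in $L^1(\nu)$ since $u_n\le\lambda_n$. With $\kappa(x)=\nu(k(x,\cdot)u_\lambda)$, which is integrable, we get
\[
|E_n\kappa_n-\kappa|\le\nu(|u_n-u_\lambda|)\,E_na+|E_n\kappa-\kappa|\to0\quad\text{a.e.}
\]
So the convergence holds for every $\varphi$ without points in a fixed $\nu$-null set.
\end{proof}

\section{Discussion}\label{sec:discussion}

An evaluator can build knowledge about clustering or inhibition into the comparison of intensity forecasts without losing consistency. Forecasters still report only an intensity, and the true intensity is still best in expectation if the evaluator's model is wrong. If the model is right, the required amount of data can drop by a power of the forecast error.

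Our consistency results allow arbitrary dependence between the points of a pattern, whereas the rates in Theorem~\ref{thm:etas} are more specific. They assume independent patterns, a correctly specified parametric form of the kernel and unbounded magnitudes. They also concern the score \eqref{eq:new}, and we do not claim them for its version on a fixed grid. We have not carried out an empirical study. The size of the gain on real catalogues, where consecutive forecast periods are dependent and the kernel is only approximately right, remains to be determined.

\end{document}
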